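# The Number of Leader Variables and the Superlinear Rate of Quasi-Newton Piecewise SQP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-Newton piecewise SQP for a mathematical program with complementarity constraints shares one matrix among all branches of the feasible set. We ask how its local rate depends on the numbers $n\ge2$ and $m$ of leader and follower variables. Assume Lipschitz second derivatives, a positive definite Hessian of the Lagrangian, a Lipschitz linearized response of the follower, and either affine constraints or a unique multiplier common to the branches. Near a stationary point, $k$ BFGS or DFP iterations then multiply the error by at most $(Ck^{-2/(n+1)})^k$, however the branches are chosen. The constant $C$ depends on conditioning but not on $n$ or $m$. No larger exponent is valid uniformly in $m$, even if the branch with the best model value is always chosen. For quadratic objectives and affine constraints, a suitably initialized SR1 update achieves the exponent $2/(n-1)$.

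**Key Words.** MPCC, complementarity constraints, piecewise sequential quadratic programming, BFGS, DFP, SR1, non-asymptotic superlinear convergence.

## 1 Introduction

A mathematical program with complementarity constraints (MPCC) couples a leader variable $x\in\Re^n$ to a follower variable $y\in\Re^m$ as follows:

$$\begin{array}{ll}\min & f(x,y)\\ \text{subject to} & 0\le g(x,y),\\ & 0\le F(x,y)\ \perp\ y\ge 0.\end{array}\tag{1}$$

Throughout, $n\ge 2$, and $f$, $g$, $F$ have locally Lipschitz second derivatives. Often $m$ is much larger than $n$, for instance when a few design parameters govern a discretized contact problem [16].

Piecewise sequential quadratic programming (PSQP) [13] takes each step on one branch of the feasible set. Jiang and Ralph [8], building on Bonnans [2] and Kojima and Shindo [11], introduced a quasi-Newton version, QN-PSQP, in which a single matrix of order $n+m$ serves all branches. They obtained local superlinear convergence for BFGS and DFP, without a rate. Nurkanović [15] has recently analysed the related method that keeps complementarity in the subproblems; there superlinear convergence follows if the Hessian errors tend to zero.

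Explicit rates are known for smooth problems. In dimension $D$ and for fixed conditioning, the bounds of Rodomanov and Nesterov [18] have the form $(CD/k)^{k/2}$. Jin and Mokhtari [9] obtain $(1/k)^{k/2}$ when the initial matrix error is small in a Frobenius norm, a requirement that tightens as $D$ grows. See [10] for linear equality constraints and [19] for SR1. In Hilbert space, superlinear convergence is obtained by assuming that the initial error is compact [6]. All this suggests that QN-PSQP may need about $n+m$ iterations before it accelerates.

However, the feasible set of (1) is typically only $n$-dimensional, although its branches together can span a far larger space. Which of the two dimensions must the shared matrix learn? We show that, under the assumptions of Section 2, the answer is the smaller one, at a definite price. Locally, for all $k$ and all choices of branches,

$$\|z^k-z^*\|_H\le \left(C\chi\,k^{-2/(n+1)}\right)^k\|z^0-z^*\|_H .$$

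Here $H$ is the Hessian of the Lagrangian, $\chi$ is a condition number, and $C$ depends only on spectral bounds for $H^{-1}B_0$, where $B_0$ is the initial matrix. The neighbourhood of $z^*$ depends on the problem.

For every $k$ we also construct a problem with linear complementarity constraints that attains this rate, up to the constant inside the bracket. Without a bound on the Lipschitz constant of the follower's response, convergence can remain linear for $m$ iterations even when $n=2$. The upper and lower bounds both rest on an inequality for products of projections, essentially Gao's quantum union bound [5].

Section 2 gives the assumptions and a packing estimate. Section 3 treats products of projections. In Section 4 we state the method and prove the basic estimate, from which Section 5 derives the rate. Section 6 concerns linear complementarity constraints and contains the lower bounds and the comparison with SR1. Two technical proofs are placed in the Appendix.

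We write $z=(x,y)$, and $v=(v_x,v_y)$ for a direction. A prime on a function denotes its Jacobian, $\|\cdot\|$ is the Euclidean or spectral norm, $\|v\|_H=(v^THv)^{1/2}$, and $a_+=\max\{a,0\}$ for real $a$.

## 2 Preliminaries

### 2.1 Branches and stationarity

A partition $(\mathcal J,\mathcal K)$ of $\{1,\dots,m\}$ defines the branch

$$\mathcal F_{(\mathcal J,\mathcal K)}=\{z:\ g(z)\ge0,\ \ F_i(z)=0\le y_i\ (i\in\mathcal J),\ \ F_i(z)\ge0=y_i\ (i\in\mathcal K)\}.$$

Let $\mathcal A(z)$ be the set of partitions with $F_i(z)\le y_i$ on $\mathcal J$ and $F_i(z)\ge y_i$ on $\mathcal K$. For feasible $z$ it lists the branches containing $z$. Fix a feasible point $z^*$. By continuity, $\mathcal A(z)\subset\mathcal A(z^*)$ for $z$ near $z^*$. The Lagrangian is

$$L(z,\lambda)=f(z)-\xi^Tg(z)-\eta^TF(z)-\pi^Ty,\qquad \lambda=(\xi,\eta,\pi).$$

Our first two assumptions are those used for BFGS and DFP in [8, Sections 6 and 7].

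**Assumption 1** The point $z^*$ is a KKT point for minimizing $f$ over each branch containing it, and one of the following holds.

(a) Each of these branches has a unique multiplier, and it is the same vector $\lambda^*$ for all of them. We then put $H=\nabla^2_{zz}L(z^*,\lambda^*)$.

(b) The functions $g$ and $F$ are affine. We then put $H=\nabla^2f(z^*)$.

**Assumption 2** The matrix $H$ is positive definite.

### 2.2 The linearized response of the follower

Let $\mathcal T$ be the closed cone of all $v$ such that

$$\begin{array}{ll}F_i'(z^*)v=0&\text{if } y_i^*>0,\\ (v_y)_i=0&\text{if }F_i(z^*)>0,\\ 0\le F_i'(z^*)v\ \perp\ (v_y)_i\ge0\quad&\text{if }F_i(z^*)=y_i^*=0.\end{array}$$

**Assumption 3** There is $\Gamma\ge0$ such that $\|v_y-\bar v_y\|\le\Gamma\|v_x-\bar v_x\|$ for all $v,\bar v\in\mathcal T$.

This holds if the follower's problem is strongly regular [17]. For example, if $w^TF_y'(z^*)w\ge\mu\|w\|^2$ for all $w$, with $\mu>0$, then $\Gamma=\|F_x'(z^*)\|/\mu$ will do, because $(v_y-\bar v_y)^TF'(z^*)(v-\bar v)\le0$ on $\mathcal T$. Define

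$$\chi=(1+\Gamma^2)\,\lambda_{\max}(H)/\lambda_{\min}(H).$$

If the active gradients are linearly independent, at most $n$ indices have $F_i(z^*)=y_i^*=0$, and $\mathcal T$ spans at most $2n$ dimensions. Our question arises because Assumption 1 is weaker and imposes no such limit.

**Lemma 2.1** *Let Assumptions 2 and 3 hold.*

(i) *If $0<s\le24\sqrt\chi$, any set of $H$-unit vectors in $\mathcal T$ with mutual $H$-distances greater than $s$ has at most $(24\sqrt\chi/s)^{n-1}$ elements.*

(ii) *For every $k\ge1$ there is a subspace $V_k$ with $\dim V_k\le k^{(n-1)/(n+1)}$ and*
$$\operatorname{dist}_H(v,V_k)\le24\sqrt\chi\,k^{-1/(n+1)}\|v\|_H\qquad(v\in\mathcal T).$$

**Proof.** In (i) we may assume $s<2$. A nonzero $v\in\mathcal T$ has $v_x\ne0$; put $\tilde v=v/\|v_x\|$. For $H$-unit vectors $v,w\in\mathcal T$,

$$\|v-w\|_H\le 2\|\tilde v-\tilde w\|_H/\|\tilde v\|_H\le2\sqrt\chi\,\|\tilde v_x-\tilde w_x\|.$$

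Thus the points $\tilde v_x$ of the unit sphere in $\Re^n$ are separated by $r=s/(2\sqrt\chi)\le1$. Comparing volumes bounds their number by

$$\frac{(1+r/2)^n-(1-r/2)^n}{(r/2)^n}\le2n(3/r)^{n-1}\le(12/r)^{n-1}.$$

For (ii), take the span of a maximal such set with $s=24\sqrt\chi\,k^{-1/(n+1)}$. □

## 3 Products of Projections and Secant Updates

The next lemma is a form of the union bound in [5]. We prove it through a telescoping identity of a kind familiar from Broyden's method [14].

**Lemma 3.1** *Let $u_0,\dots,u_{k-1}$ be unit vectors, $P_j=I-u_ju_j^T$, $Q_0=I$ and $Q_{j+1}=P_jQ_j$. For every vector $a$ and every subspace $V$,*

$$\|Q_ka-a\|^2\le\sum_{j<k}(u_j^Ta)^2,\tag{2}$$

$$\sum_{j<k}\|Q_j^Tu_j\|^2\le\dim V+4\sum_{j<k}\operatorname{dist}(u_j,V)^2.\tag{3}$$

**Proof.** The decomposition $Q_{j+1}a-a=P_j(Q_ja-a)-(u_j^Ta)u_j$ is orthogonal. Taking squared norms and summing gives

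$$\|Q_ka-a\|^2+\sum_{j<k}\big(u_j^T(Q_ja-a)\big)^2=\sum_{j<k}(u_j^Ta)^2 .$$

This proves (2), and also $\sum_j(u_j^TQ_ja)^2\le4\sum_j(u_j^Ta)^2$. On the other hand,

$$\sum_j(u_j^TQ_ja)^2=\|a\|^2-\|Q_ka\|^2\le\|a\|^2.$$

Sum the first of these two bounds over an orthonormal basis of $V^\perp$, and the second over one of $V$, to get (3). □

Given a positive definite $B$ and vectors $d,t$ with $t^Td>0$, both updates can be written

$$X_+=\Big(I-\frac{ab^T}{a^Tb}\Big)X\Big(I-\frac{ba^T}{a^Tb}\Big)+\frac{aa^T}{a^Tb}.\tag{4}$$

For **DFP**, $X=B$ and $(a,b)=(t,d)$. For **BFGS**, $X=B^{-1}$ and $(a,b)=(d,t)$. The following observation underlies the classical analysis [3, 4].

**Lemma 3.2** *Let $d\ne0$, $\|t-d\|\le\|d\|/2$ and $P=I-dd^T/\|d\|^2$. For an absolute constant $C$,*

$$\|X_+-I-P(X-I)P\|\le C(1+\|X\|)\,\|t-d\|/\|d\|.$$

**Proof.** Scale so that $\|d\|=1$. Then $a^Tb\ge1/2$, so (4) is Lipschitz in $t$ with the stated constant. For $t=d$ it equals $I+P(X-I)P$. □

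## 4 The Quasi-Newton Method and a Basic Estimate

**Algorithm: QN-PSQP** [8]

**Step 1.** Take $z^0$ and a symmetric positive definite $B_0$. Set $j=0$.

**Step 2.** Select $(\mathcal J,\mathcal K)\in\mathcal A(z^j)$.

**Step 3.** Let $d_j$ minimize $\nabla f(z^j)^Td+\frac12d^TB_jd$ subject to the constraints of $\mathcal F_{(\mathcal J,\mathcal K)}$ linearized at $z^j$. Let $\lambda^{j+1}$ be any associated multiplier.

**Step 4.** Put $z^{j+1}=z^j+d_j$ and $t_j=\nabla_zL(z^{j+1},\lambda^{j+1})-\nabla_zL(z^j,\lambda^{j+1})$. Update $B_j$ using $(d_j,t_j)$, increase $j$, and return to Step 2.

The same update is used at every iteration. We stop if $z^j=z^*$ and regard all later errors and error ratios as zero. Of the initial matrix we require only that, for some $\kappa\ge1$,

$$\kappa^{-1}H\preceq B_0\preceq\kappa H.\tag{5}$$

Steps 3 and 4 are invariant under linear changes of variables. *From now on we use the coordinates $H^{1/2}z$, so that $H=I$ and $\|\cdot\|$ is the original $H$-norm.* Write

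$$e_j=z^j-z^*,\qquad \hat e_j=e_j/\|e_j\|,\qquad\rho_j=\|e_{j+1}\|/\|e_j\|.$$

Until Section 6.2, $C\ge1$ denotes a constant that depends only on $\kappa$ and may change from line to line. The next lemma is proved in the Appendix.

**Lemma 4.1** *Let Assumptions 1 and 2 hold. There are $R>0$ and $\Lambda\ge0$ such that, whenever $\|e_j\|\le R$ and*

$$(2\kappa)^{-1}I\preceq B_j\preceq2\kappa I,\tag{6}$$

*Step 3 is solvable for every choice in Step 2, and*

$$e_{j+1}^T(e_j+B_jd_j)\le\Lambda\|e_j\|^2(\|e_j\|+\|e_{j+1}\|),\tag{7}$$

$$\|t_j-d_j\|\le\Lambda(\|e_j\|+\|e_{j+1}\|)\|d_j\|,\tag{8}$$

$$\operatorname{dist}(e_{j+1},\mathcal T)\le\Lambda\|e_j\|^2.\tag{9}$$

*In case (b), $e_{j+1}\in\mathcal T$. If in that case $\nabla^2f$ is globally Lipschitz, $\Lambda$ can be its Lipschitz constant and $R$ any radius within which $\mathcal A(z)\subset\mathcal A(z^*)$.*

The basic estimate says that the method pays only for the dimension of a subspace that approximately contains its errors.

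**Proposition 4.1** *Let Assumptions 1 and 2 and (5) hold, and use BFGS or DFP. Put $\sigma_j=(\Lambda\|e_j\|)^{1/2}$. There is $c>0$, depending only on $\kappa$, with the following property. If $0<\|e_j\|\le R$ for $j<k$ and $\sum_{j<k}\sigma_j\le c$, then $z^k$ and $B_k$ are well defined, $\rho_j\le C$ for $j<k$, and every subspace $V$ satisfies*

$$\sum_{j<k}\rho_j\le C\Big(1+\dim V+\sum_{0<j<k}\operatorname{dist}(\hat e_j,V)^2\Big).\tag{10}$$

**Proof.** *Boundedness.* Suppose (6) holds for some $j<k$. Since $e_j+B_jd_j=B_je_{j+1}-(B_j-I)e_j$, (7) gives

$$\rho_j^2/(2\kappa)\le2\kappa\rho_j+\sigma_j^2(1+\rho_j).$$

Hence $\rho_j\le C$. Since also $e_j+B_jd_j=e_{j+1}+(B_j-I)d_j$,

$$\|e_{j+1}\|^2\le|e_{j+1}^T(B_j-I)d_j|+C\sigma_j^2\|e_j\|^2.\tag{11}$$

Thus $\|e_{j+1}\|\le2\kappa\|d_j\|+C\sigma_j\|e_j\|$. For small $c$, the triangle inequality yields

$$C^{-1}\|e_j\|\le\|d_j\|\le C\|e_j\|.\tag{12}$$

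Put $u_j=d_j/\|d_j\|$, $P_j=I-u_ju_j^T$ and $G_j=X_j-I$, with $X_j$ as in (4). By (8) and Lemma 3.2,

$$\mu_j:=\|G_{j+1}-P_jG_jP_j\|\le C\sigma_j^2.$$

Consequently the eigenvalues of $X_{j+1}$ lie between $\kappa^{-1}-\sum_{i\le j}\mu_i$ and $\kappa+\sum_{i\le j}\mu_i$. For small $c$ the sum is at most $1/(2\kappa)$. By induction, (6) holds for all $j\le k$.

*A bound for each ratio.* Define

$$S_0=\kappa I,\qquad S_{j+1}=P_jS_jP_j+\mu_jI,\qquad |v|_j=(v^TS_jv)^{1/2},\qquad r_j=|u_j|_j .$$

By induction, $\pm G_j\preceq S_j\preceq2\kappa I$. Hence $|v^TG_jw|\le|v|_j|w|_j$ and $\|G_jv\|\le C|v|_j$. The matrix $B_j-I$ equals $G_j$ for DFP and $G_jB_jG_j-G_j$ for BFGS. In both cases $|v^T(B_j-I)w|\le C|v|_j|w|_j$, so (11) and (12) give

$$\|e_{j+1}\|^2\le Cr_j\,|e_{j+1}|_j\,\|e_j\|+C\sigma_j^2\|e_j\|^2.\tag{13}$$

We use (13) twice. The crude bound $|e_{j+1}|_j\le C\|e_{j+1}\|$ shows that $\rho_j\le C(r_j+\sigma_j)$, and therefore

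$$|e_j|_j\le|d_j|_j+|e_{j+1}|_j\le C(r_j+\sigma_j)\|e_j\|\qquad(j<k).$$

For $j\le k-2$, apply this at the index $j+1$. As $|P_jv|_j\le|v|_{j+1}$,

$$|e_{j+1}|_j\le|P_je_{j+1}|_j+r_j\|e_{j+1}\|\le C(r_j+r_{j+1}+\sigma_{j+1})\|e_{j+1}\|.$$

Substitution in (13) gives $\rho_j\le C(r_j^2+r_{j+1}^2+\sigma_j+\sigma_{j+1})$. Together with $\rho_{k-1}\le C$, this shows

$$\sum_{j<k}\rho_j\le C\Big(1+\sum_{j<k}r_j^2\Big).\tag{14}$$

*Summation.* Let $\mu_{-1}=\kappa$, $Q_{ii}=I$ and $Q_{ij}=P_{j-1}\cdots P_i$ for $i<j$. Then $S_j=\sum_{i=0}^j\mu_{i-1}Q_{ij}Q_{ij}^T$. Applying (3) for each $i$,

$$\sum_{j<k}r_j^2=\sum_{i=0}^{k-1}\mu_{i-1}\sum_{j=i}^{k-1}\|Q_{ij}^Tu_j\|^2\le2\kappa\Big(\dim V+4\sum_{j<k}\operatorname{dist}(u_j,V)^2\Big).$$

For $0<j<k-1$, (12) and $\rho_j\le C$ give

$$\operatorname{dist}(u_j,V)\le C\big(\operatorname{dist}(\hat e_j,V)+\operatorname{dist}(\hat e_{j+1},V)\big).$$

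The first and last distances are at most 1. Now (10) follows from (14). □

## 5 Superlinear Rates for BFGS and DFP

**Proposition 5.1** *Let Assumptions 1 and 2 hold and let $\kappa\ge1$. There are a constant $C$, depending only on $\kappa$, and $\varepsilon>0$, depending also on the problem, with the following property. If $\|e_0\|\le\varepsilon$ and (5) holds, then QN-PSQP with BFGS or DFP is well defined for all choices of branches, and:*

(i) *$\sum_j\rho_j\le C(n+m)$. In particular, convergence is Q-superlinear and $\|e_k\|\le(C(n+m)/k)^k\|e_0\|$ for all $k\ge1$.*

(ii) *If Assumption 3 also holds, then*

$$\|e_k\|\le\left(C\chi\,k^{-2/(n+1)}\right)^k\|e_0\|\qquad\text{for all }k\ge1.\tag{15}$$

**Proof.** (i) With $V=\Re^{n+m}$, the right side of (10) is at most $C(n+m)$. For this $C$, put $a_0=1$ and $a_j=(C(n+m)/j)^j$. Choose $\varepsilon$ so that

$$\varepsilon\sup_ja_j\le R,\qquad\sum_{j\ge0}(\Lambda a_j\varepsilon)^{1/2}\le c.\tag{16}$$

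If $\|e_j\|\le a_j\|e_0\|$ for $j<k$, then Proposition 4.1 applies. The arithmetic-geometric mean inequality gives $\prod_{j<k}\rho_j\le a_k$. Induction proves (i), and shows that (10) holds until termination.

(ii) Fix $k_0$ with $k_0^{(n-1)/(n+1)}\ge n+m$. For $k\ge k_0$, (15) follows from (i). Also by (i), we can reduce $\varepsilon$ so that, for all $j$,

$$\|e_j\|^{1/2}\le k_0^{-k_0},\qquad\Lambda\|e_j\|^{1/2}\le k_0^{-1/2}.$$

Let $k<k_0$. If $\rho_j\le\|e_j\|^{1/2}$ for some $j<k$, then $\prod_{j<k}\rho_j\le C^kk_0^{-k_0}$, which implies (15).

Otherwise (9) gives $\operatorname{dist}(\hat e_j,\mathcal T)\le k_0^{-1/2}$ for $0<j<k$. A point of the cone $\mathcal T$ nearest to $\hat e_j$ has norm at most 1. Hence, by Lemma 2.1(ii),

$$\operatorname{dist}(\hat e_j,V_k)\le k_0^{-1/2}+24\sqrt\chi\,k^{-1/(n+1)}.$$

Taking $V=V_k$ in (10) yields $\sum_{j<k}\rho_j\le C\chi k^{(n-1)/(n+1)}$. The mean inequality again gives (15). □

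## 6 Linear Complementarity Constraints

We call (1) an LCP-MP when $g$ and $F$ are affine.

### 6.1 The size of the neighbourhood

For an LCP-MP, the neighbourhood depends on $m$ only through quantities with a direct meaning.

**Proposition 6.1** *Let Assumptions 1(b), 2 and 3 and (5) hold. Suppose $\nabla^2f$ is $\Lambda$-Lipschitz and $\mathcal A(z)\subset\mathcal A(z^*)$ for $\|z-z^*\|\le R$. There is $c_0=c_0(n,\chi,\kappa)>0$ such that, if $\|e_0\|\le c_0\min\{R,1/\Lambda\}$, every run with BFGS or DFP satisfies (15) and*

$$\frac1k\sum_{j<k}\rho_j\le C\chi\,k^{-2/(n+1)}\qquad(k\ge1).$$

**Proof.** Here $e_j\in\mathcal T$ for $j\ge1$. Repeat the induction for Proposition 5.1(i) with $V=V_k$ and $a_j=(C\chi j^{-2/(n+1)})^j$. Condition (16) determines $c_0$. □

**Remark 6.1** By Assumption 3, each branch of an LCP-MP through $z^*$ has dimension at most $n$. For a run that stays on one branch, (10) therefore gives the rate $(Cn/k)^k$. The smaller exponent in (15) is the cost of changing branches.

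### 6.2 Lower bounds

Call a run *greedy* if Step 2 always selects a partition for which the optimal value in Step 3 is smallest. We consider problems

$$\min\ \tfrac12\|z\|^2\quad\text{subject to}\quad w^Tz\ge0,\quad 0\le Wx+My\ \perp\ y\ge0,\tag{17}$$

where $M$ is lower triangular with unit diagonal, and hence a P-matrix. Assumptions 1(b) and 2 hold with $z^*=0$ and $H=I$. Moreover $\Lambda=0$ and $R$ is arbitrary.

**Proposition 6.2** *Fix BFGS or DFP, $0<\delta\le1$ and $k\ge1$. In each case below there are a problem (17), a matrix with $I\preceq B_0\preceq(1+\delta)I$, and arbitrarily small feasible $z^0\ne0$ such that every greedy run satisfies the stated bound.*

(i) *Given $n\ge2$ and $0<\Gamma\le1$, the problem has $n$ leader variables, satisfies Assumption 3 with this $\Gamma$, and*
$$\|z^k\|\ge\left(c_1\delta\,k^{-2/(n+1)}\right)^k\|z^0\|,$$
*where $c_1>0$ depends only on $n$ and $\Gamma$.*

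(ii) *Given $m\ge256$, the problem has two leader variables and $m$ follower variables, and*
$$\|z^k\|\ge\left(c_2\delta\min\{1,m/k\}\right)^k\|z^0\|,$$
*where $c_2>0$ is absolute.*

Part (i) shows that the exponent in (15) is sharp, already for $\chi\le2$ and $\kappa$ arbitrarily close to 1. The problem depends on $k$, as it must by Proposition 5.1(i). Part (ii) shows that the dependence on $\Gamma$ cannot be dropped.

The feasible sets will be cones over long polygons. Let $N\ge8$ and read indices modulo $N$. Let $b_1,\dots,b_N$ be $N$ coordinate vectors, let $\Pi$ be the projection on their span, and put

$$\phi_i=b_{i-1}+2b_i+b_{i+1}.$$

Say that (17) is an *$(N,h,\Omega)$-polygon* if there are linearly independent vectors $v_1,\dots,v_N$ such that its maximal branches are the cones $\mathcal C_i=\operatorname{cone}\{v_i,v_{i+1}\}$, and

$$\Pi v_i=h\phi_i,\qquad1\le\|v_i\|\le\Omega,\qquad\|v_i-v_{i-1}\|\le\Omega h.$$

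Direct calculation gives

$$\|\phi_i-\phi_{i-1}\|^2=4,\qquad(\phi_{i+1}-\phi_i)^T(\phi_i-\phi_{i-1})=1,\qquad\sum_{i=1}^N(\phi_i^Ta)^2\le16\|a\|^2.\tag{18}$$

In particular $\Omega\ge2$. The next lemma is proved in the Appendix.

**Lemma 6.1** *Let $q\ge2$ be even. Put $N=16q$ if $n=2$, and $N=2q^{n-1}$ if $n\ge3$. An $(N,h,\Omega)$-polygon with $n$ leader variables and at most $4nN$ follower variables exists in each of the following cases.*

(i) *$0<\Gamma\le1$, $\Omega=80n/\Gamma$ and $h=1/(\Omega q)$. This polygon satisfies Assumption 3 with constant $\Gamma$.*

(ii) *$\Omega=3$ and $0<h\le1$.*

On a polygon, the greedy method advances one vertex per iteration while its matrix hardly changes.

**Lemma 6.2** *Fix BFGS or DFP and $0<\delta\le1$. Suppose an $(N,h,\Omega)$-polygon satisfies*

$$h^2(1+k/N)\le2^{-14}\Omega^{-4}.\tag{19}$$

*There is $B_0$ with $I\preceq B_0\preceq(1+\delta)I$ such that every greedy run from a positive multiple of $v_0$ has $\|z^k\|\ge(\delta h^2/\Omega^3)^k\|z^0\|$.*

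**Proof.** Let $\bar B=I+\delta\Pi$. Obtain $B_0$ by updating $\bar B$ with $d=t=v_{-1}$, and put $\theta_{-1}=0$. We show by induction that, for $0\le j<k$,

$$z^j=s_jv_j,\qquad z^{j+1}=\theta_js_jv_{j+1},\qquad 2\delta h^2/\Omega^2\le\theta_j\le21\delta h^2,\tag{20}$$

with $s_j>0$. This implies the lemma. By (19), $21\delta h^2\le1/(2\Omega)$ and $\Omega h\le1/256$.

Suppose (20) holds before step $j$. Since $t_i=d_i$, the matrix $B_j$ arises from $\bar B$ by exact updates along the unit vectors $u_i$ parallel to $v_i-\theta_iv_{i+1}$, $-1\le i<j$. Let $Q$ be the product of the corresponding projections. By Lemma 3.2,

$$B_j=I+\delta\,Q\Pi Q^T\quad(\text{DFP}),\qquad B_j^{-1}=I-\frac{\delta}{1+\delta}\,Q\Pi Q^T\quad(\text{BFGS}).$$

In both cases $I\preceq B_j\preceq(1+\delta)I$. We have $\|v_i-\theta_iv_{i+1}\|\ge1/2$. Thus, for a unit vector $a$ in the range of $\Pi$, (18) and (19) give

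$$\sum_{i=-1}^{j-1}(u_i^Ta)^2\le8h^2\sum_{i=-1}^{j-1}\big((\phi_i^Ta)^2+(\phi_{i+1}^Ta)^2\big)\le256h^2(1+k/N)\le\frac1{64\Omega^4}.$$

By (2), $\|Q\Pi-\Pi\|\le1/(8\Omega^2)$, so $\|Q\Pi Q^T-\Pi\|\le1/(4\Omega^2)$. Put $E=B_j-I$. Using $B_j-\bar B=B_j(\bar B^{-1}-B_j^{-1})\bar B$ for BFGS, we obtain for both updates

$$\|E-\delta\Pi\|\le\delta/(2\Omega^2).\tag{21}$$

Let $p=v_j-v_{j-1}$ and $\bar p=v_{j+1}-v_j$. The last secant equation says $Ev_{j-1}=\theta_{j-1}Ev_j$. Hence $Ev_j=\omega Ep$, where $\omega=1/(1-\theta_{j-1})\in[1,2]$. By (18) and (21),

$$A:=v_j^TEv_j=\omega^2p^TEp\in[3.5\,\delta h^2,\ 18\,\delta h^2],$$

$$D:=\bar p^TEv_j=\omega\,\bar p^TEp\in[0.5\,\delta h^2,\ 3\,\delta h^2].$$

Since $\sqrt2\,\Omega h<0.01$, the Cauchy-Schwarz inequality in the $B_j$-norm also gives

$$v_{i\pm1}^TB_jv_i\ge0.99\,v_i^TB_jv_i\quad\text{for all }i.\tag{22}$$

Write $z^j+d=s_jv$. Up to a positive factor and an additive constant, both independent of the branch, Step 3 minimizes the strictly convex function

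$$\Psi(v)=\tfrac12v^TB_jv-v^TEv_j$$

over the selected branch. Every available branch lies in $\mathcal C_j$ or $\mathcal C_{j-1}$.

Let $\theta_j=(A+D)/(v_{j+1}^TB_jv_{j+1})$. It satisfies the bounds in (20). At $\theta_jv_{j+1}$, the derivative of $\Psi$ along $v_{j+1}$ is zero. By (22), the derivative along $v_j$ is at least $0.99(A+D)-A>0$. So $\theta_jv_{j+1}$ is the unique minimizer on $\mathcal C_j$.

Now let $\bar\theta=A/(v_j^TB_jv_j)$. At $\bar\theta v_j$, the derivative along $v_j$ is zero, and that along $v_{j-1}$ is at least $(0.99-\theta_{j-1})A>0$. So $\bar\theta v_j$ is the minimizer on $\mathcal C_{j-1}$. This point also lies in $\mathcal C_j$, and its value is therefore strictly larger than that of $\theta_jv_{j+1}$. Every greedy choice thus gives (20). □

**Proof of Proposition 6.2.** For (i), use Lemma 6.1(i) with $q$ the least even integer not below $200\,\Omega k^{1/(n+1)}$. Since $N\ge q^{n-1}$,

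$$h^2(1+k/N)\le\Omega^{-2}(q^{-2}+kq^{-n-1})\le\Omega^{-4}/20000.$$

So (19) holds. Also $h\ge k^{-1/(n+1)}/(202\,\Omega^2)$, and Lemma 6.2 gives the result.

For (ii), let $q$ be the largest even integer with $128q\le m$, so that $N\ge m/16$. Use Lemma 6.1(ii), with $h$ defined by equality in (19). Bring the number of follower variables up to $m$ by adding constraints $0\le y_i\perp y_i\ge0$, and apply Lemma 6.2. □

### 6.3 Comparison with SR1

The exponent $2/(n+1)$ belongs to the updates and not only to the problems. In the example the iterates make many circuits of the polygon, and BFGS and DFP learn little on each. On a quadratic, the SR1 update

$$B_{j+1}=B_j-\frac{(B_jd_j-t_j)(B_jd_j-t_j)^T}{d_j^T(B_jd_j-t_j)},$$

skipped when $B_jd_j=t_j$, is known to retain all earlier secant equations [4]. The next result applies in particular to the problems and initial matrices of Proposition 6.2(i).

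**Proposition 6.3** *Let $f$ be quadratic and let Assumptions 1(b), 2 and 3 hold. Let $H\preceq B_0\preceq2H$ and $\|e_0\|\le R$, with $R$ as in Proposition 6.1. For an absolute constant $C$, every run of QN-PSQP with SR1 satisfies*

$$\|e_k\|\le\left(C\chi\,k^{-2/(n-1)}\right)^k\|e_0\|\qquad(k\ge1).$$

**Proof.** Put $E_j=B_j-I$. By induction the update is defined, $0\preceq E_{j+1}\preceq E_j\preceq I$, and $E_jd_i=0$ for $i<j$. Now write $|v|_j=(v^TE_jv)^{1/2}$. Inequality (7), with $\Lambda=0$, gives

$$\|e_{j+1}\|^2\le|e_{j+1}|_j|e_j|_j-|e_{j+1}|_j^2\le\|e_j\|^2/4.$$

We may assume $e_k\ne0$. Then $\rho_j\le1/2$ and $\rho_j\le|\hat e_{j+1}|_j|\hat e_j|_j$ for $j<k$.

Put $\Delta_0=\Delta_1=2$, and $\Delta_j=\min_{1\le i<j}\|\hat e_j-\hat e_i\|$ for $2\le j\le k$. For $i\le j$ we have $E_je_i=E_je_j$, so $|\hat e_i|_j\le2^{i-j}|\hat e_j|_j$. It follows that

$$|\hat e_j|_j\le\Delta_j+\tfrac12|\hat e_j|_j,\qquad|\hat e_{j+1}|_j\le\Delta_{j+1}+|\hat e_j|_j.$$

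Hence $\rho_j\le6\max\{\Delta_j,\Delta_{j+1}\}^2$.

The vectors $\hat e_j$ with $j\ge1$ and $\Delta_j>s$ lie in $\mathcal T$ and are more than $s$ apart. By Lemma 2.1(i), for every $s>0$ at most $4(24\sqrt\chi/s)^{n-1}$ of the ratios exceed $6s^2$. Taking $s=100\sqrt\chi\,i^{-1/(n-1)}$ shows that the $i$th largest ratio is at most $6\cdot10^4\chi\,i^{-2/(n-1)}$. Multiply these bounds and use $k!\ge(k/3)^k$. □

We do not claim that this last exponent is sharp.

## 7 Appendix: Proofs of Lemmas 4.1 and 6.1

**Proof of Lemma 4.1.** We drop the index $j$ and write $+$ for $j+1$. There are finitely many branches, so it suffices to treat one member of $\mathcal A(z^*)$. All $O$-terms are uniform over matrices satisfying (6). Note that (6) and (7) imply $\|e_+\|+\|d\|=O(\|e\|)$.

*Case (b).* The step $-e$ is feasible in Step 3, so a solution exists and $e_+^T(\nabla f(z)+Bd)\le0$. Both $z^+$ and $z^*$ lie in the branch. Hence $e_+\in\mathcal T$ and, by stationarity, $e_+^T\nabla f(z^*)\ge0$. Subtracting these inequalities and using $\|\nabla f(z)-\nabla f(z^*)-e\|\le\Lambda\|e\|^2$ gives (7). Inequality (8) follows from $t=\int_0^1\nabla^2f(z+sd)d\,ds$.

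*Case (a).* List the constraints of the branch that are active at $z^*$ as $\psi=(\psi_0,\psi_1)$. Here $\psi_0$ contains the equalities and the inequalities with positive multiplier. By [12], uniqueness of the multiplier means that $\psi_0'(z^*)$ has full row rank and that some $p$ satisfies

$$\psi_0'(z^*)p=0,\qquad\psi_1'(z^*)p>0.\tag{23}$$

We have $\psi(z)-\psi'(z)e=O(\|e\|^2)$. Add to $-e$ the least-norm correction that makes the linearization of $\psi_0$ vanish. Then add $K\|e\|^2$ times the projection of $p$ on $\ker\psi_0'(z)$, for a large fixed $K$. For small $e$ this produces a feasible step

$$\bar d=-e+O(\|e\|^2),\qquad\psi_0(z)+\psi_0'(z)\bar d=0.$$

So Step 3 has a solution $d$, and $(\nabla f(z)+Bd)^T(d-\bar d)\le0$. Restricting $\lambda^*$ to the components of $\psi$, feasibility of $d$ gives $(\lambda^*)^T\psi'(z)(d-\bar d)\ge0$. Therefore

$$(\nabla_zL(z,\lambda^*)+Bd)^T(d-\bar d)\le0.$$

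Substituting $\nabla_zL(z,\lambda^*)=e+O(\|e\|^2)$ and $d-\bar d=e_++O(\|e\|^2)$ proves (7).

Since $d=O(\|e\|)$, the multiplier $\lambda^+$ vanishes on constraints inactive at $z^*$. The difference $\zeta=\lambda^+-\lambda^*$ satisfies $\zeta_1\ge0$ and

$$\psi'(z)^T\zeta=\nabla_zL(z,\lambda^*)+Bd=O(\|e\|).$$

By (23) and the rank condition, no unit vector $\zeta$ with $\zeta_1\ge0$ has $\psi'(z^*)^T\zeta=0$. Compactness now gives $\lambda^+-\lambda^*=O(\|e\|)$. Then (8) follows from $t=\int_0^1\nabla^2_{zz}L(z+sd,\lambda^+)d\,ds$.

Finally, $\psi(z)+\psi'(z)d=\psi'(z^*)e_++O(\|e\|^2)$. So $e_+$ violates the active constraints linearized at $z^*$ by $O(\|e\|^2)$. These constraints define a polyhedral cone inside $\mathcal T$. The distance to a fixed nonempty polyhedron is at most a constant times the constraint violation [7], which gives (9). □

**Proof of Lemma 6.1.** *A lattice cycle.* We need distinct points $p_1,\dots,p_N\in\mathbb Z^n$ that are at $\ell_1$-distance 1 exactly when their indices are cyclically consecutive. The segments $[p_i,p_{i+1}]$ must lie in $\{p:\|p\|_\infty=2q\}$.

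For $n=2$, take all lattice points of this square. For $n\ge3$, the grid $\{1,\dots,q\}^{n-1}$ has a Hamiltonian cycle, since $q$ is even. Double its coordinates, insert the midpoints of its edges, and append the coordinate $2q$. By parity, lattice neighbours among these points consist of a midpoint and a doubled vertex. They differ in the midpoint's only odd coordinate, so they are consecutive.

*The follower.* Put $x^i=p_i/(2q)$ and

$$\nu(x)=\|x\|_\infty,\qquad\tau_i(x)=\big(\nu(x)-\|2qx-\nu(x)p_i\|_1\big)_+ .$$

An equation $y_r=(\ell_r)_+$, with $\ell_r$ linear in $x,y_1,\dots,y_{r-1}$, is equivalent to $0\le y_r-\ell_r\perp y_r\ge0$. A list of such equations thus gives complementarity constraints as in (17); this device is standard, see [1]. We list the following quantities in order:

1. $(\pm x_a)_+$ for $1\le a\le n$;
2. $(|x_a|-\max_{b<a}|x_b|)_+$ for $2\le a\le n$, followed by $\nu(x)$;
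3. $\big(\pm(2qx-\nu(x)p_i)_a\big)_+$ for all $i$ and $a$;
4. $\tau_i(x)$ for all $i$;
5. the $N$ components of $h\sum_i\tau_i(x)\phi_i$, which occupy the coordinates $b_1,\dots,b_N$.

Each is the positive part of a linear function of $x$ and the earlier quantities. Their number is $3n+(2n+2)N\le4nN$. The solution $y(x)$ is Lipschitz and positively homogeneous. The leader's constraint is $\sum_i\tau_i\ge\nu$, which is linear in $y$.

Let $v_i=(x^i,y(x^i))$. As $\tau_i(x^j)$ is 1 for $i=j$ and 0 otherwise, the $v_i$ are linearly independent and $\Pi v_i=h\phi_i$.

*The branches.* Let $\nu(x)=1$. If two of the $\tau_i(x)$ are positive, their lattice points are less than 2 apart in $\ell_1$, and hence consecutive. So at most two are positive. The triangle inequality then gives $\sum_i\tau_i(x)\le1$, with equality exactly when $x$ lies on a segment $[x^i,x^{i+1}]$. Thus the feasible $x$ are the nonnegative multiples of points on these segments.

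Along one such segment, every argument $\ell_r$ is affine and does not change sign. To see this, proceed in order through the list. If the earlier variables are affine on the segment, so is $\ell_r$. Multiply $\ell_r$ by $2q$ in groups 1 and 2. In groups 1 to 4 its end values are then integers differing by at most 1, so they cannot have opposite signs. In group 5 it is nonnegative. Hence $y_r$ is affine too.

It follows that the feasible set is $\bigcup_i\mathcal C_i$ and that each $\mathcal C_i$ lies in one branch. By linear independence, any convex subset of this union lies in a single $\mathcal C_i$. So the $\mathcal C_i$ are exactly the maximal branches.

*Scaling.* The form (17) and the structure just found are preserved if we multiply $x$, or any pair $(y_r,F_r)$ in groups 1 to 4, by a positive factor.

For (i), each $\tau_i$ has Lipschitz constant at most $1+2q\sqrt n+2qn\le5nq$. At most four of them differ between any two points. By (18), group 5 therefore has Lipschitz constant at most $40nqh=\Gamma/2$. Scale groups 1 to 4 down until their joint Lipschitz constant is at most $\Gamma/2$. Since $\mathcal T$ is the graph of $y(\cdot)$, Assumption 3 holds. Moreover,

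$$1\le\|v_i\|\le\sqrt{2n}\le\Omega,\qquad\|v_i-v_{i-1}\|\le\sqrt2/(2q)\le\Omega h.$$

For (ii), multiply $x$ and all variables in groups 1 to 4 except $\nu$ by a factor $s>0$. The coordinate $\nu$ keeps $\|v_i\|\ge1$. As $s\to0$,

$$\|v_i\|\to(1+6h^2)^{1/2}<3,\qquad\|v_i-v_{i-1}\|\to2h<3h.$$

Any sufficiently small $s$ therefore gives an $(N,h,3)$-polygon. □
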